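# On the solvability in radicals of the likelihood equations of linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a maximum likelihood estimator, taken at a non-degenerate interior maximum, can be written in radicals. In a curved exponential family with $k$ parameters, a formula in radicals of the minimal sufficient statistic can exist only if this statistic has dimension at most $k(k+11)/2$; dimension $k(k+3)/2$ does occur. In a normal linear mixed model with $k$ variance components and an arbitrary design, such a formula for the ML or the REML estimator can exist only if the number of distinct eigenvalues of the residual covariance matrix is below an explicit polynomial in $k$. We then show that the Galois group is the full symmetric group for models with two variance components and at least three distinct residual eigenvalues, and for balanced crossed random effects models with no interactions or with all of them.

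## 1. Introduction

The maximum likelihood (ML) degree of a model counts the complex solutions of its likelihood equations for generic data [3]. It is commonly read as a measure of the algebraic difficulty of estimation. A large degree does not by itself rule out a simple formula, however: ten nested square roots can have degree $1024$. Whether a formula exists is decided by the Galois group of the equations.

Explicit estimators for linear covariance structures and balanced mixed models were studied by Szatrowski [15] and by Szatrowski and Miller [16]. Their conditions concern covariance estimators that are linear in the sums of squares and products. Gross, Drton and Petrović [8] found that the balanced two-way layouts, which fail these conditions, have ML degree four and so can still be solved in radicals. They also computed the ML degree and the restricted maximum likelihood (REML) degree of the one-way layout, and noted that one unbalanced data set gives the groups $\mathfrak S_7$ and $\mathfrak S_5$. Grządziel [9] bounded both degrees for the general model with two variance components in terms of numbers of distinct eigenvalues. Related degree computations appear in [4, 6, 14], and a numerical method for finding the Galois group of a given system is described in [11]. We know of no earlier obstruction to solvability in radicals that holds for all designs.

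In this paper we give such an obstruction, for any number $k$ of variance components. If the residual covariance matrix has at least $2\binom{k+m+1}{k}^4$ distinct eigenvalues, where $m\ge5$, then a non-degenerate interior local maximizer of the likelihood or of the restricted likelihood cannot be obtained from radicals and equations of degree below $m$ (Theorem 5.1). Thus the quantity that bounds the algebraic complexity from above in [9] also bounds it from below.

The method applies to every curved exponential family. There it shows that solvability in radicals forces the minimal sufficient statistic to have dimension at most $k(k+11)/2$, which is best possible up to an additive term $4k$ (Theorem 4.1). The idea is to choose complex data for which the likelihood, viewed on a small scale, has a narrow valley along which it is an arbitrary polynomial. Positive definiteness of the information guarantees that such a valley exists.

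Section 2 describes the model. Section 3 treats the polynomials that arise on a small scale, and Sections 4 and 5 contain the general theorems. Exact Galois groups are computed in Section 6 for two variance components and in Section 7 for balanced layouts. Section 8 concludes.

We write $A'$, $A^+$, $|A|$ and $\mathcal M(A)$ for the transpose, the Moore–Penrose inverse, the determinant and the column space of a matrix $A$. Transposition never involves complex conjugation. The symmetric and alternating groups are $\mathfrak S_m$ and $\mathfrak A_m$, and $\partial_e$ is the derivative in the direction $e$. Quadratic and cubic forms are identified with symmetric matrices and symmetric trilinear forms.

## 2. The model and its estimators

Let $Y$ be a normal vector with
$$E(Y)=X\beta,\qquad Cov(Y)=\Sigma(\theta)=\theta_1V_1+\dots+\theta_kV_k, \tag{2.1}$$
where $X$ is an $n\times p$ matrix of rank $p<n$, the $V_i$ are symmetric and $V_k=I_n$. Let $B$ satisfy $BB'=I_{n-p}$ and $B'B=I_n-XX^+$, and put
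$$z=BY,\qquad \Omega(\theta)=B\Sigma(\theta)B',\qquad K(\theta)=\Omega(\theta)^{-1}.$$
We assume that the matrices $BV_iB'$ are linearly independent. We denote by $d$ the largest number of distinct eigenvalues of $\Omega(\theta)$, $\theta\in\mathbb R^k$.

After $\beta$ has been eliminated, both estimators minimize
$$f(\theta;z)=\psi(\theta)+z'K(\theta)z, \tag{2.2}$$
where $\psi=\log|\Sigma|$ for ML and $\psi=\log|\Omega|$ for REML. We consider $f$ on the set where $\Sigma(\theta)$ is positive definite.

More generally, let $f(\theta;y)$ be real analytic in $\theta$ and polynomial in the data $y$. A *regular estimator* is an analytic map $\hat\theta$, defined on a connected open set of real data, such that $f(\cdot\,;y)$ has zero gradient and a positive definite Hessian at $\hat\theta(y)$. Each non-degenerate local minimum extends to a regular estimator.

**Lemma 2.1.** *At a local minimum of (2.2), the derivative of $\nabla_\theta f$ with respect to $z$ has rank $k$. In particular, every regular estimator in the model (2.1) is a submersion.*

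*Proof.* Let $a\ne0$ and $A=\Omega(a)$. We have $\partial_a^2\psi<0$ and
$$0\le\partial_a^2f=\partial_a^2\psi+2z'KAKAKz.$$
Hence $AKz\neq0$, and so $\nabla_z\partial_af=-2KAKz\ne0$. The second claim follows from the implicit function theorem. ∎

**Remark 2.1.** By Lemma 2.1 and Sard's theorem, all interior local minima are non-degenerate for almost all data. Eliminating the scale turns the minimization of (2.2) over the usual parameter space into a semialgebraic problem. So if the ML or REML estimate is an interior point with positive probability, it is given by a regular estimator on some open set.

If the coordinates of $\hat\theta$ are algebraic over $\mathbb C(y)$, as they are in the model (2.1), the *Galois group* of $\hat\theta$ is that of their normal closure. It equals the monodromy group, which consists of the permutations of branches produced by analytic continuation along closed paths of complex data [10].

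We say that a group *involves* $\mathfrak A_m$ if $\mathfrak A_m$ is a quotient of one of its subgroups. If the Galois group involves $\mathfrak A_m$ with $m\ge5$, then $\hat\theta$ cannot be obtained from $y$ by arithmetic operations, radicals and solving polynomial equations of degree below $m$. Indeed, these operations lead to groups with a subnormal series whose factors are cyclic or subgroups of $\mathfrak S_{m-1}$.

We will use the uniform position theorem [1, Chapter III, §1] in the following form.

**Lemma 2.2.** *Let $\varphi_1,\dots,\varphi_l$ be rational functions of $x$ whose ratios generate $\mathbb C(x)$. For generic $t\in\mathbb C^l$, those zeros of $\sum t_i\varphi_i$ that vary with $t$ are simple, and their monodromy group is the full symmetric group.*

The group is unchanged if we normalize $t_l=1$, or require the paths to avoid a proper algebraic subset.

## 3. Critical points of polynomial families

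Let $Q$ be a positive definite quadratic form on $\mathbb R^k$. We use coordinates in which $Q(u)=u'u$. A *system* is a finite-dimensional space $\mathcal P=\bigoplus_{j\ge1}\mathcal P_j$, where $\mathcal P_j$ consists of real forms of degree $j$ and, for $j\geq2$, all partial derivatives of elements of $\mathcal P_j$ lie in $\mathcal P_{j-1}$. Its complexification is $\mathcal P_{\mathbb C}$.

We say that $\mathcal P$ *carries* $\mathfrak S_m$ if, for some $P\in\mathcal P_{\mathbb C}$, the function $Q+P$ has $m$ non-degenerate critical points with the following property. Every permutation of them is produced by a closed path in $\mathcal P_{\mathbb C}$ along which they move continuously and remain non-degenerate. A system that carries $\mathfrak S_m$ also carries $\mathfrak S_l$ for $l<m$.

We will use two elementary facts.

**(S)** Suppose that finitely many non-degenerate critical points are followed along a compact path of holomorphic functions. Then every sufficiently close path of functions, uniformly on a large ball, has a unique critical point near each of them, and it is non-degenerate. If both paths are closed, they produce the same permutation. This follows from the implicit function theorem and compactness.

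**(C)** Let $U$ be the common kernel of the forms in $\mathcal P_1$. By induction on the degree, $\partial_wP=0$ for all $w\in U$ and $P\in\mathcal P$. So the critical points of $Q+P$ are those of its restriction to $U^\perp\otimes\mathbb C$, where $\mathcal P_1$ contains all linear forms. The pairs $(u,P)$ with $u$ critical are parametrized freely by $u\in U^\perp\otimes\mathbb C$ and the non-linear part of $P$. Hence the non-degenerate pairs form a connected set, which contains $(0,0)$.

We call a real unit vector $e$ *soft* if it spans the kernel of a non-negative definite form $H\in Q+\mathcal P_2$.

**Lemma 3.1.** *If $0\ne F\in\mathcal P_j$ and $j\ge3$, then there is a soft vector $e$ with $F(e)\ne0$.*

*Proof.* Multiplying $F$ by a constant, we may assume that its maximum on the unit sphere is $F(e)=1$. The first and second order conditions give
$$\nabla F(e)=je,\qquad v'\nabla^2F(e)v\le j\,v'v\quad\text{for } v\perp e.$$
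Euler's identity gives $\nabla^2F(e)e=j(j-1)e$. The form $\nabla^2F(e)$ is a multiple of $\partial_e^{j-2}F$, so it lies in $\mathcal P_2$. Therefore
$$H=Q-\frac{\nabla^2F(e)}{j(j-1)}$$
belongs to $Q+\mathcal P_2$ and annihilates $e$. On $e^\perp$ it is at least $\frac{j-2}{j-1}Q$. ∎

For a soft vector $e$ we write $u=xe+v$ with $v\perp e$. We denote by $H_0$ the restriction of $H$ to $e^\perp$, which is positive definite.

**Lemma 3.2.** *Let $e$ be soft and let $F(e)\ne0$ for some $F\in\mathcal P_j$, $j\ge3$. Let $F_1,F_2\in\mathcal P$ satisfy*
$$F_1(xe+v)=\ell(x)'v+O(\|v\|^2),\qquad F_2(xe+v)=v'C(x)v+O(\|v\|^3),$$
*with $C(0)=0$. Put*
$$\rho(x)=-\frac14\,\frac{d}{dx}\Big[\ell(x)'\big(H_0+C(x)\big)^{-1}\ell(x)\Big].$$
*Let $D$ be the number of poles on the Riemann sphere, counted with multiplicity, of*
$$c_1+c_2x+\dots+c_jx^{j-1}+\rho(x) \tag{3.1}$$
*for generic $c$. Then $\mathcal P$ carries $\mathfrak S_D$.*

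*Proof.* The restrictions of $F,\partial_eF,\dots,\partial_e^{j-1}F$ to the line through $e$ are non-zero multiples of $x^j,\dots,x$. So there is $P_c\in\mathcal P_{\mathbb C}$, linear in $c$, with $P_c(xe)=\sum_i c_ix^i/i$. The function $H+F_2+\delta F_1+\delta^2P_c$ belongs to $Q+\mathcal P_{\mathbb C}$. As $\delta\to0$,
$$\delta^{-2}\big(H+F_2+\delta F_1+\delta^2P_c\big)(xe+\delta v)\longrightarrow P_c(xe)+\ell(x)'v+v'\big(H_0+C(x)\big)v,$$
uniformly for bounded $(x,v,c)$.

Away from the finitely many zeros of $|H_0+C(x)|$ we can eliminate $v$ from the limit. Its non-degenerate critical points then correspond to the simple zeros of (3.1). For generic $c$ there are $D$ such zeros, and they avoid the excluded points because $c_1$ is free. By Lemma 2.2 their monodromy group is $\mathfrak S_D$. It remains to apply (S). ∎

**Theorem 3.1.** *Let $\mathcal P$ be a system on $\mathbb R^k$.*

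*(a) If $\mathcal P_j\neq0$ and $j\ge3$, then $\mathcal P$ carries $\mathfrak S_{j-1}$.*

*(b) If $\mathcal P$ does not carry $\mathfrak S_5$, then $\dim\mathcal P\le k(k+11)/2$.*

*Proof.* Part (a) follows from Lemmas 3.1 and 3.2 with $F_1=F_2=0$.

In part (b) we have $\mathcal P_j=0$ for $j\ge6$, and $\dim\mathcal P_1+\dim\mathcal P_2\le k(k+3)/2$. It is therefore enough to prove
$$\dim\mathcal P_3\le2k,\qquad\dim\mathcal P_4\le k,\qquad\dim\mathcal P_5\le k.$$
We use induction on $k$, the case $k=0$ being trivial. By (C) we may assume that $\mathcal P_1$ contains all linear forms. For a subspace $T\neq0$, the elements of $\mathcal P$ annihilated by all $\partial_w$, $w\in T$, form a system $\mathcal P^T$ on $T^\perp$. It does not carry $\mathfrak S_5$, so the induction hypothesis applies to it.

*Step 1: two consequences of Lemma 3.2.* Let $e$ be soft, and suppose that some element of $\mathcal P_j$, $j\ge3$, does not vanish at $e$. Let $F\in\mathcal P_i$.

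(i) *If $i\ge4$ and $F(e)=0$, then $\nabla F(e)=0$.*

Otherwise take $F_1=F$ and $F_2=0$. Then $\ell(x)=x^{i-1}b$ with $b$ real and non-zero, so $\rho$ has degree $2i-3$ and $D\ge5$.

(ii) *Let $i\ge3$ and $\nabla F(e)=0$. If $i\ge4$ or $j\ge4$, then $\nabla^2F(e)=0$. For $i=3$, the matrices $\nabla^2F(e)$ of all such $F$ form a space of dimension at most one.*

To see this, take $F_2=F$, so that $C(x)=x^{i-2}C$, and let $F_1$ be a generic real linear form in $v$. The matrix $H_0^{-1}C$ is diagonalizable. Let $\nu$ be the number of its distinct non-zero eigenvalues. Then
$$\ell'\big(H_0+C(x)\big)^{-1}\ell=\sum_\lambda\frac{b_\lambda}{1+\lambda x^{i-2}},\qquad b_\lambda>0,$$
where $\lambda$ runs over all distinct eigenvalues. So $\rho$ has $(i-2)\nu$ double poles, and
$$D=j-1+2(i-2)\nu\le4.$$
If $i\ge4$ or $j\ge4$, this gives $C=0$. In all cases $\nu\le1$, so the linear functional $\operatorname{tr}(H_0^{-1}C)$ vanishes only if $C=0$. Since $\nabla^2F(e)e=0$ by Euler's identity, (ii) follows.

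*Step 2: degrees four and five.* Let $j\in\{4,5\}$ and $\mathcal P_j\ne0$, and take $e$ from Lemma 3.1.

- If $F\in\mathcal P_3$ and $\nabla F(e)=0$, then $\partial_eF=0$ by (ii).
- If $F\in\mathcal P_4$ and $F(e)=0$, then $\nabla^2F(e)=0$ by (i) and (ii). The previous case applies to all partial derivatives of $F$, so $\partial_eF=0$.
- If $F\in\mathcal P_5$ and $F(e)=0$, then its partial derivatives vanish at $e$ by (i). The previous case applies to them, so $\partial_eF=0$.

Thus $\mathcal P_j^T$ has codimension one in $\mathcal P_j$ for $T=\mathbb Re$. By induction, $\dim\mathcal P_j\le k$.

*Step 3: degree three.* Suppose that $\mathcal P_3\ne0$. Among the soft vectors at which some element of $\mathcal P_3$ is non-zero, choose $e$ so that the map $F\mapsto F(e,\cdot,\cdot)$ on $\mathcal P_3$ has the largest rank. Let $\mathcal K$ be the kernel of this map. Put
$$E=\mathbb Re+\{Ge:G\in\mathcal P_2\},\qquad t=\dim E,\qquad T=\mathbb Re\oplus H^+E.$$
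Then $\dim H^+E=t-1$ and $\dim T=t$.

Since $F(e,e,\cdot)\in E$, the space $\mathcal S=\{F\in\mathcal P_3:F(e,e,\cdot)=0\}$ has codimension at most $t$. By (ii), the forms $F(e,\cdot,\cdot)$ with $F\in\mathcal S$ lie in a space $\mathcal C$ of dimension at most one. So $\mathcal K$ has codimension at most $t+1$.

Fix $G\in\mathcal P_2$. For small $\tau$, the smallest eigenvalue $\lambda_\tau$ of $H+\tau G$ is simple. Its unit eigenvector $e_\tau$, with $e_0=e$, has derivative $\dot e=-H^+Ge$ at $\tau=0$. The vector $e_\tau$ is soft, because
$$\frac{H+\tau G-\lambda_\tau Q}{1-\lambda_\tau}\in Q+\mathcal P_2.$$
By the choice of $e$, the rank of $F\mapsto F(e_\tau,\cdot,\cdot)$ is constant for small $\tau$. Hence each $F\in\mathcal K$ extends to a smooth curve $F_\tau$ in $\mathcal P_3$ with $F_\tau(e_\tau,\cdot,\cdot)=0$. Differentiation gives
$$\dot F(e,\cdot,\cdot)=-F(\dot e,\cdot,\cdot).$$
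Inserting $e$ as the second argument shows that $\dot F\in\mathcal S$. Therefore $F(\dot e,\cdot,\cdot)\in\mathcal C$.

As $G$ varies, the vectors $\dot e$ fill $H^+E$. So at most $t-1$ further linear conditions on $F\in\mathcal K$ ensure that $F\in\mathcal P_3^T$. By induction,
$$\dim\mathcal P_3\le(t+1)+(t-1)+2(k-t)=2k.\qquad∎$$

## 4. Curved exponential families and replicated designs

Let $\hat\theta$ be a regular estimator, let $y_0$ be a point of its domain, and put $\theta_0=\hat\theta(y_0)$. Let $Q$ be the quadratic term in the Taylor expansion of $f(\cdot\,;y_0)$ at $\theta_0$.

We say that a system $\mathcal P$ is *realized* at $y_0$ if for every small $\varepsilon>0$ there are complex data $y_\varepsilon(P)$ with the following three properties. Here $P$ ranges over $\mathcal P_{\mathbb C}$ outside a proper algebraic subset $\mathcal E_\varepsilon$.

1. The data $y_\varepsilon(P)$ are rational in $P$ and in the square roots of finitely many rational functions of $P$.
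2. One branch of $y_\varepsilon(P)$ tends to $y_0$ as $P\to0$.
3. As $\varepsilon\to0$, uniformly for bounded $(u,P)$ and over all branches,
$$\varepsilon^{-2}\big[f(\theta_0+\varepsilon u;y_\varepsilon(P))-f(\theta_0;y_\varepsilon(P))\big]\longrightarrow Q(u)+P(u). \tag{4.1}$$

**Lemma 4.1.** *Suppose that $\hat\theta$ is algebraic and that a system realized at $y_0$ carries $\mathfrak S_m$, $m\ge5$. Then the Galois group of $\hat\theta$ involves $\mathfrak A_m$.*

*Proof.* Choose closed paths in $\mathcal P_{\mathbb C}$ producing all permutations of $m$ critical points. By (C), choose also a path of non-degenerate pairs from $(0,0)$ to one of these points. Take $\varepsilon$ so small that (S) applies to (4.1) along these paths and along all nearby ones.

Enlarge $\mathcal E_\varepsilon$ to contain the zeros and poles of the non-zero radicands. It has real codimension at least two, so we can move the paths slightly to avoid it. The connecting path then starts so close to $0$ that the corresponding critical point of $f$ is the value of $\hat\theta$ at complex data near $y_0$. Thus one of the $m$ critical points of $f$ obtained from (S) is an analytic continuation of $\hat\theta$.

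A closed path can only change the signs of the square roots. So the commutator of two closed paths lifts to a closed path of data. By (S), these lifts generate $\mathfrak A_m$ on the $m$ critical points. As $\mathfrak A_m$ is transitive, all $m$ points belong to branches of $\hat\theta$, and the lemma follows. ∎

The next lemma expresses the classical fact that the fundamental forms of a variety at a generic point are closed under differentiation [7].

**Lemma 4.2.** *Let $\phi_\tau(\theta)$ be analytic in $(\tau,\theta)$. Suppose that, for all $\tau$ in an open set,*
$$\phi_\tau(\tau+u)=F_\tau(u)+O(\|u\|^{j+1}),$$
*where $F_\tau$ is a form of degree $j$. Then for every multi-index $\gamma$ with $|\gamma|\le j$,*
$$(\partial_\tau^\gamma\phi_\tau)(\tau+u)=(-1)^{|\gamma|}\partial_u^\gamma F_\tau(u)+O(\|u\|^{j-|\gamma|+1}).$$

*Proof.* Put $\Phi(\tau,u)=\phi_\tau(\tau+u)$. The left-hand side equals $(\partial_\tau-\partial_u)^\gamma\Phi$, and $\partial_\tau$ does not lower the order of vanishing in $u$. ∎

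Consider now a curved exponential family [5] with negative log-likelihood
$$f(\theta;t)=\psi(\theta)-\sum_{i=1}^rt_i\eta_i(\theta). \tag{4.2}$$
We assume that $\psi$ and $\eta$ are real analytic on a connected open subset of $\mathbb R^k$, that $\eta$ is an immersion, and that $1,\eta_1,\dots,\eta_r$ are linearly independent. The data are the minimal sufficient statistic $t\in\mathbb R^r$.

**Theorem 4.1.** *Let $\hat\theta$ be a regular estimator for (4.2) that is algebraic over $\mathbb C(t)$.*

*(a) If $m\ge5$ and $r\ge\binom{k+m}{k}$, then its Galois group involves $\mathfrak A_m$.*

*(b) If $\hat\theta$ can be written in radicals, then $r\le k(k+11)/2$.*

*Proof.* Let $\mathcal F$ be the span of $1,\eta_1,\dots,\eta_r$. Let $\mathcal F_j(\tau)$ consist of its elements that vanish to order at least $j$ at $\tau$. On a dense open set all these spaces have constant dimension and depend analytically on $\tau$, and they are zero for large $j$. Since $\hat\theta$ is a submersion, we can choose $t^0$ with $\theta_0=\hat\theta(t^0)$ in this set.

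Let $\mathcal P_j$ consist of the Taylor terms of degree $j$ of the elements of $\mathcal F_j(\theta_0)$. Every such element extends to an analytic family $\phi_\tau\in\mathcal F_j(\tau)$, whose derivatives with respect to $\tau$ lie in $\mathcal F$. By Lemma 4.2, $\mathcal P=\bigoplus_{j\ge1}\mathcal P_j$ is a system. Its dimension is $r$.

Choose a basis of $\mathcal P$ consisting of forms $P_i$ of degrees $j_i$. Choose vectors $t^i$ such that
$$-(t^i)'\big[\eta(\theta_0+u)-\eta(\theta_0)\big]=P_i(u)+O(\|u\|^{j_i+1}).$$
For $P=\sum c_iP_i$ put
$$t_\varepsilon(P)=t^0+\sum_ic_i\varepsilon^{2-j_i}t^i. \tag{4.3}$$
These data realize $\mathcal P$.

There are $\binom{k+m}{k}-1$ monomials of degrees $1,\dots,m$. So in part (a) we have $\mathcal P_j\ne0$ for some $j>m$. Both parts now follow from Theorem 3.1 and Lemma 4.1. ∎

**Remark 4.1.** Consider linear regression on $k$ standard normal regressors with known error variance. Here $r=k(k+3)/2$ and the estimator is rational. So the bound in (b) is within $4k$ of the best possible one.

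The same bound holds for the replicated part of any mixed model.

**Theorem 4.2.** *Suppose that in the model (2.1), for a suitable choice of $B$,*
$$\Omega(\theta)=\Omega_0(\theta)\oplus\bigoplus_{j\ge1}I_{N_j}\otimes\Omega_j(\theta),$$
*where $\Omega_j$ has order $n_j\le N_j$ for $j\ge1$, and $\Omega_0$ is arbitrary or absent. Let $r$ be the dimension of the space of functions spanned by the entries of $\Omega_j(\theta)^{-1}$, $j\ge1$. Then statements (a) and (b) of Theorem 4.1 hold for every regular ML or REML estimator, regarded as a function of $z$.*

*Proof.* Arrange the $j$th part of $z$ as an $n_j\times N_j$ matrix $Z_j$, and put $S_j=Z_jZ_j'$. This part contributes $\operatorname{tr}(S_j\Omega_j^{-1})$ to $f$. Let $\mathcal F$ be spanned by $1$ and the entries of the $\Omega_j^{-1}$, $j\ge1$. The entries are homogeneous of degree $-1$, so $\dim\mathcal F=r+1$.

By Lemma 2.1 we can choose data for which $\theta_0$ lies in the dense open set used above and the matrices $Z_j^0$ have rank $n_j$. Keep the data belonging to $\Omega_0$ fixed, and vary the $S_j$ as in (4.3).

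The Cholesky factor $T(S)$ is rational in $S$ and in the square roots of the ratios of its successive leading minors. The matrices $Z_j=T(S_j)T(S_j^0)^{-1}Z_j^0$ satisfy $Z_jZ_j'=S_j$ on every branch. Hence $\mathcal P$ is realized, and we conclude as before. ∎

**Remark 4.2.** Varying $\theta_k$ alone shows that $r$ is at least the number of distinct eigenvalues of $\bigoplus_{j\ge1}\Omega_j(\theta)$. In particular, if the matrices $BV_iB'$ commute, solvability in radicals requires $d\le k(k+11)/2$.

The theorem also applies to independent clusters with arbitrary fixed effects. Suppose that at least $(p+1)n_j$ clusters of size $n_j$ share a covariance structure, and let $X_i$ be their blocks of $X$. The vectors $w$ with $\sum w_iX_i=0$ form a space of dimension at least $n_j$. Its tensor product with $\mathbb R^{n_j}$ gives a summand of the required form.

## 5. Models with an arbitrary design

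Without replication, the quadratic forms in $z$ that enter (2.2) cannot be varied independently. We overcome this by diagonalizing finitely many of them on a subspace, a device that goes back to Brauer [2].

**Theorem 5.1.** *Let $m\ge5$, and suppose that in the model (2.1)*
$$d\ge2\binom{k+m+1}{k}^4.$$
*Then the Galois group of every regular ML or REML estimator involves $\mathfrak A_m$. In particular, if $d\ge2\binom{k+6}{6}^4$, no such estimator can be written in radicals.*

*Proof.* Put $h=m+1$ and $L=\binom{k+h}{k}$. There are $L$ derivatives $K_\alpha=\partial^\alpha K$ with $|\alpha|\le h$. By Lemma 2.1 there is an analytic map $\zeta_0$ on an open set $\Theta$ such that $\hat\theta(\zeta_0(\theta))=\theta$. We will shrink $\Theta$ several times, always keeping it open and non-empty.

Choose $a$ so that $A=\Omega(a)$ has $d$ distinct eigenvalues. The matrices $(KA)^i$, $0\le i<d$, are linearly independent at $\theta=(0,\dots,0,1)'$, and hence on a dense open set. Since $KA$ is diagonalizable, we may assume that it has at least $d$ distinct eigenvalues throughout $\Theta$.

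*Step 1: diagonalization.* Consider analytic real vectors $\zeta_1,\dots,\zeta_J$, defined on an open subset of $\Theta$, such that at each point:

- $\zeta_b'K_\alpha\zeta_c=0$ for $0\le b<c\le J$ and $|\alpha|\le h$;
- the vectors $(\zeta_b'K_\alpha\zeta_b)_\alpha\in\mathbb R^L$, $1\le b\le J$, are linearly independent.

Clearly $J\le L$. Take a family with $J$ as large as possible, and restrict $\Theta$ to its domain. Let $\mathcal G_0$ be the list of vector functions $K_\alpha\zeta_b$ with $|\alpha|\le h$ and $0\le b\le J$. Shrink $\Theta$ so that their span has constant dimension.

A vector $w$ orthogonal to this span at one point extends locally to an analytic vector with the same property. By the maximality of $J$, the vector $(w'K_\alpha w)_\alpha$ is therefore a combination of the $J$ vectors above. The spectral theorem now gives the following statement at each $\theta\in\Theta$. If $N$ is real and symmetric and $Ng(\theta)=0$ for all $g\in\mathcal G_0$, then there are numbers $\omega_b$ with
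$$\operatorname{tr}(NK_\alpha)=\sum_{b=1}^J\omega_b\,\zeta_b'K_\alpha\zeta_b\qquad\text{for all }|\alpha|\le h. \tag{5.1}$$

*Step 2: a new derivative of order $h$.* Let $\mathcal G$ be the list of all derivatives of orders $0,\dots,h$ of the functions in $\mathcal G_0$. It has at most $L^2(L+1)$ members. Let $\mathcal T(\theta)$ be spanned by the $K_\alpha$ with $|\alpha|<h$ and by the matrices $gx'+xg'$ with $g\in\mathcal G$ and $x\in\mathbb R^{n-p}$. Shrink $\Theta$ so that a fixed subset of these generators is a basis at every point.

We claim that $K_\alpha(\theta_0)\notin\mathcal T(\theta_0)$ for some $\theta_0\in\Theta$ and some $\alpha$ with $|\alpha|=h$.

Suppose not. Then each $K_\alpha$ with $|\alpha|=h$ is a combination of the generators with analytic coefficients. Differentiate repeatedly in the direction $a$. By induction, each $\partial_a^iK$ with $i\le L$ is a combination of the $K_\alpha$ with $|\alpha|<h$ and of matrices $gx'+xg'$, where $g$ is one of the vectors
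$$\partial_a^l\tilde g,\qquad \tilde g\in\mathcal G,\quad 0\le l\le L-h.$$
There are at most $(L-1)L^2(L+1)$ such vectors, and fewer than $L$ matrices $K_\alpha$ with $|\alpha|<h$. So a non-trivial combination of the $L+1$ matrices
$$\partial_a^iK=(-1)^i\,i!\,(KA)^iK,\qquad 0\le i\le L,$$
has rank at most $2L^2(L^2-1)$.

In other words, $\chi(KA)$ has at most this rank for some non-zero polynomial $\chi$ of degree at most $L$. Every eigenvalue of $KA$ that is not a root of $\chi$ contributes to this rank. Hence $d\le L+2L^2(L^2-1)<2L^4$, a contradiction.

*Step 3: realization of a system.* By Step 2 there is an analytic family of real symmetric matrices $N(\tau)$, orthogonal to $\mathcal T(\tau)$ in the trace inner product, such that
$$\operatorname{tr}\big(N(\tau)K(\tau+u)\big)=F_\tau(u)+O(\|u\|^{h+1}),$$
where $F_\tau$ is a form of degree $h$ and $F=F_{\theta_0}\ne0$. Let $\mathcal P$ be spanned by the derivatives of $F$ of orders $0,\dots,h-1$. It is a system, and by Theorem 3.1(a) it carries $\mathfrak S_m$.

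Orthogonality to $\mathcal T$ gives $Ng=0$ for all $g\in\mathcal G$. By the product rule and induction,
$$(\partial^\gamma N)(\partial^\alpha g)=0\qquad\text{for } g\in\mathcal G_0,\ |\gamma|+|\alpha|\le h.$$
So (5.1) applies to $\partial^\gamma N(\theta_0)$ for $|\gamma|\le h$.

From now on let $\zeta_b$ denote the constant vector $\zeta_b(\theta_0)$. Choose a basis of $\mathcal P$ consisting of forms $P_i$ of degrees $j_i\le h$. Lemma 4.2 and (5.1) give numbers $\omega_{ib}$ with
$$\sum_{b=1}^J\omega_{ib}\,\zeta_b'K(\theta_0+u)\zeta_b=P_i(u)+O(\|u\|^{j_i+1}).$$
For $P=\sum c_iP_i$ put
$$z_\varepsilon(P)=\zeta_0+\sum_{b=1}^J\Big(\sum_ic_i\,\varepsilon^{2-j_i}\omega_{ib}\Big)^{1/2}\zeta_b.$$
For $b\ne c$ and bounded $u$ we have $\zeta_b'K(\theta_0+\varepsilon u)\zeta_c=O(\varepsilon^{h+1})$. For bounded $P$, a product of two coefficients in $z_\varepsilon(P)$ is $O(\varepsilon^{2-h})$. Consequently,
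$$f(\theta_0+\varepsilon u;z_\varepsilon(P))=f(\theta_0+\varepsilon u;\zeta_0)+\varepsilon^2P(u)+O(\varepsilon^3),$$
uniformly for bounded $(u,P)$ and for all choices of the square roots. Thus $\mathcal P$ is realized, and Lemma 4.1 completes the proof. ∎

In the next statement, the REML degree is the number of isolated complex solutions of the REML equations for generic data.

**Corollary 5.1.** *Fix $k$, and consider any class of models (2.1), each with a regular REML estimator. The following are equivalent.*

*(a) The numbers $d$ are bounded.*

*(b) The REML degrees are bounded.*

*(c) For some $m$, all these estimators can be obtained by arithmetic operations, radicals and solving equations of degree below $m$.*

*Proof.* The minimal polynomial of $\Omega(\theta)$ over $\mathbb R(\theta)$ has degree $d$. It is a monic factor of the characteristic polynomial, so its coefficients are forms in $\theta$. Hence $K=W/\delta$, where the entries of $W$ are forms of degree $d-1$ and $\delta$ is a form of degree $d$ dividing $|\Omega|$. After multiplication by $\delta^2$, the REML equations have degree at most $2d-1$. By Bézout's theorem the REML degree is at most $(2d-1)^k$, so (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 5.1. ∎

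## 6. The Galois group for two variance components

We now take the model of [9]. Here $\Sigma=\theta_1V+\theta_2I_n$ with $V$ non-negative definite, and the distinct eigenvalues of $BVB'$ are $\mu_1>\dots>\mu_d=0$. Let $t_i$ be the squared length of the projection of $z$ on the $i$th eigenspace. Let $d_1$ be the number of distinct eigenvalues of $V$ that are not among the $\mu_i$.

In this section and the next, Galois groups are taken over the field $\mathbb C(t)$ generated by the sums of squares. The field $\mathbb C(z)$ arises from it by adjoining independent variables and square roots, so solvability in radicals is the same over both.

**Theorem 6.1.** *Let $d\ge3$.*

*(a) The REML equations have Galois group $\mathfrak S_{2d-3}$. They are solvable in radicals if and only if $d=3$.*

*(b) The ML equations have Galois group $\mathfrak S_{2d+d_1-3}$. They are solvable in radicals if and only if $d=3$ and $d_1\le1$.*

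The number $2d-3$ of solutions in (a) is known [4, 6], and both numbers agree with [8] for the one-way layout.

*Proof.* For ML, let $\alpha_j$ be the distinct eigenvalues of $V$ and $s_j$ their multiplicities. For REML, use $BVB'$ in place of $V$, and read $d_1=0$. In both cases $0$ is one of the $\alpha_j$, and every $s_j$ is less than $N=\sum s_j$.

For generic $t$ there is no solution with $\theta_1=0$, since it would require $N\sum t_i\mu_i=\sum t_i\sum s_j\alpha_j$. Put $x=\theta_2/\theta_1$ and
$$R(x)=\sum_i\frac{t_i}{x+\mu_i},\qquad g(x)=\sum_j\frac{s_j}{x+\alpha_j}.$$
The equations become $\theta_1=R(x)/N$ and
$$N\frac{dR}{dx}+gR=\sum_it_i\varphi_i(x)=0,\qquad \varphi_i(x)=\frac1{x+\mu_i}\Big(g(x)-\frac N{x+\mu_i}\Big). \tag{6.1}$$
The zeros of $R$ are simple for positive $t$, and hence for generic $t$. So every root of (6.1) gives $\theta_1\ne0$.

For generic $t$, the function in (6.1) has $d$ double poles and $d_1$ simple poles. It has a zero of order exactly three at infinity, because
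$$\varphi_i(x)=\Big(N\mu_i-\sum_js_j\alpha_j\Big)x^{-3}+O(x^{-4}).$$
It therefore has $2d+d_1-3$ finite zeros. At a finite point that is not a pole, at most one $\varphi_i$ vanishes. Hence all these zeros vary with $t$.

By Lemma 2.2, it remains to show that $x\mapsto[\varphi_1:\dots:\varphi_d]$ is birational onto its image. This map sends $-\mu_i$ to the $i$th coordinate point. The image of any other point, including infinity and the remaining poles of $g$, has at most one zero coordinate. As $d\ge3$, the only preimage of $[0:\dots:0:1]$ is $x=0$.

Since $g$ has a pole at $0$, the ratio $\varphi_1/\varphi_d$ has a simple zero there. So this single preimage is unramified, and the map has degree one. ∎

**Corollary 6.1.** *Consider the one-way random effects model with a common mean and at least two groups, not all of size one.*

*(a) The ML equations are solvable in radicals if and only if all groups, except at most one, have the same size.*

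*(b) The REML equations are solvable in radicals if and only if the condition in (a) holds or there are exactly three groups.*

*Proof.* Let there be $a$ distinct group sizes, of which $b$ occur more than once. The distinct eigenvalues of $BVB'$ are $0$, the $b$ repeated sizes, and one number strictly between each two consecutive sizes. Thus $d=a+b$ and $d_1=a-b$.

If $d=2$, then $(a,b)$ is $(1,1)$ or $(2,0)$, and both degrees are at most three [8]. If $d\ge3$, Theorem 6.1 leaves only $(a,b)=(2,1)$ for ML, and only $(2,1)$ and $(3,0)$ for REML. ∎

## 7. The Galois group for balanced layouts

Suppose that $\Sigma=\sum_{i=0}^k\lambda_iE_i$, where the $E_i$ are orthogonal projectors of ranks $n_i\ge1$ with sum $I_n$, and $E_0$ projects onto $\mathcal M(X)$. Suppose also that $\lambda_1,\dots,\lambda_k$ are linear coordinates for $\theta$, numbered so that
$$\lambda_0=c_1\lambda_1+\dots+c_s\lambda_s,\qquad c_1\cdots c_s\ne0. \tag{7.1}$$
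Put $t_i=Y'E_iY$ for $i\ge1$. The REML equations have the solution $\lambda_i=t_i/n_i$. The ML equations behave differently.

**Theorem 7.1.** *Under these assumptions the ML degree is $2^{s-1}$, and the Galois group of the ML equations is the full symmetric group on their solutions. They are solvable in radicals if and only if $s\le3$.*

*Proof.* We have
$$f=n_0\log\lambda_0+\sum_{i\ge1}\big(n_i\log\lambda_i+t_i/\lambda_i\big).$$
For $i>s$ the equations give $\lambda_i=t_i/n_i$. Below, $i$ runs over $1,\dots,s$. With $w_i=t_i/\lambda_i$, the remaining equations read $w_i-n_i=n_0c_i\lambda_i/\lambda_0$. For non-zero $t_i$ they are equivalent to
$$\sum w_i=N,\qquad w_i(w_i-n_i)=\gamma c_it_i\ \text{ for some }\gamma\ne0,$$
where $N=n_0+\sum n_i$. For the converse implication, note that $\gamma c_i\lambda_i=w_i-n_i$, and summation gives $\gamma=n_0/\lambda_0$.

Put $w_0=\sum w_i/N$, and consider the map
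$$\pi:\mathbb P^{s-1}\to\mathbb P^{s-1},\qquad [w_i]\mapsto[w_i(w_i-n_iw_0)].$$
If all its coordinates vanish, then $w_i\in\{0,n_iw_0\}$ for each $i$. Since $N>\sum n_i$, this forces $w_0=0$ and $w=0$. So $\pi$ is a finite morphism of degree $2^{s-1}$. For generic $t$, the solutions of the ML equations form its fibre over $[c_it_i]$.

Let $s\ge2$. Use the linear coordinates $y_i=2w_i-n_iw_0$, for which $\sum y_i=\kappa w_0$ with $\kappa=2n_0+\sum n_i$. The Jacobian matrix of the coordinates of $\pi$ with respect to $w$ has entries $y_i\delta_{ij}-n_iw_i/N$. Its determinant is a non-zero constant multiple of the polynomial
$$\Delta=y_1\cdots y_s\Big(\kappa^2-\sum y_i\sum\frac{n_i^2}{y_i}\Big).$$
No $y_i$ divides $\Delta$. At a singular point of $\{\Delta=0\}$ with all $y_i\ne0$ we would have $y_i=\pm\tau n_i$ for some $\tau$. Then $\kappa^2=(\sum\pm n_i)^2$, which is impossible. So $\Delta$ has no repeated factor, and the ramification index is two along every component of $\{\Delta=0\}$.

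Take a generic point of a component of the branch divisor. At each ramified preimage all $y_i$ are non-zero, and the image of $d\pi$ is the tangent hyperplane of the branch divisor. The left kernel of the Jacobian matrix is spanned by $(1/y_1,\dots,1/y_s)$, so this hyperplane determines the preimage. Hence there is just one ramified preimage, and a small loop around the component produces a transposition.

These loops generate the monodromy group, because $\mathbb P^{s-1}$ is simply connected. The group is transitive, because the domain of $\pi$ is irreducible. A transitive group generated by transpositions is the full symmetric group. ∎

**Corollary 7.1.** *Consider a balanced crossed layout with $a\ge2$ random factors, each having at least two levels, in which the general mean is the only fixed effect. Without interactions, the ML degree is $2^a$. With all interactions and at least two observations per cell, it is $2^{2^a-2}$. In both cases the Galois group is the full symmetric group, and the ML equations are solvable in radicals if and only if $a=2$.*

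*Proof.* Let $\lambda_e$ be the error variance. Without interactions, $\lambda_0=\lambda_1+\dots+\lambda_a-(a-1)\lambda_e$, so $s=a+1$.

With all interactions, the stratum of a set $S$ of factors has the eigenvalue
$$\lambda_S=\lambda_e+\sum_{T\supseteq S,\ T\ne\emptyset}b_T\sigma_T^2,$$
where $\sigma_T^2$ is the variance of the effect $T$ and $b_T>0$. Hence $\sum_S(-1)^{|S|}\lambda_S=0$. Since $\lambda_0=\lambda_\emptyset$, we get $s=2^a-1$. ∎

For $a=2$ this recovers the degree four found in [8].

## 8. Conclusion

For a fixed number of variance components, a sufficiently large REML degree always forces a large alternating group in the Galois group of a regular estimator. In this sense the degree does measure the difficulty of solving the equations algebraically. The exact results show that the solution in radicals of the balanced two-way layouts has no counterpart with three or more crossed factors.

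Theorems 4.1, 4.2 and 5.1 give necessary conditions only. The constant in Theorem 5.1 is far from optimal, as Theorem 6.1 shows for $k=2$. We do not know whether the quadratic bound on $d$ from Remark 4.2 holds for every design.
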